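# The Minimum Number of Failures at Fixed Power in Adaptive SMART Designs with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal response-adaptive designs aim to minimize the expected number of treatment failures at a given power. Existing theory replaces power by an asymptotic variance and then optimizes allocation ratios. We treat the original problem, over all adaptive designs and all tests, for a sequential multiple assignment randomized trial (SMART) with any number of stages. When the embedded regimes differ by amounts comparable to the effect to be detected, we determine the minimum. It lies below that of the best allocation ratios by an explicit constant times $\sqrt n/\log n$, with no loss of level or power. Designs that target allocation ratios obtain a vanishing fraction of this saving, even with two arms. We also determine the trade-off between failures and a small loss of power $\eta$: the attainable saving is proportional to $1/\log(1/\eta)$. Both bounds are attained by a design that uses almost all patients as a burn-in, postpones the worst regime, and cancels it if the test is already decided. When the regimes differ by fixed amounts, or when several regimes are compared pairwise, allocation ratios can be beaten by a constant factor.

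## 1 Introduction

A SMART randomizes a patient at several stages, with later options depending on earlier responses (Murphy, 2005). Its purpose is to compare dynamic treatment regimes (DTRs). In the M-Bridge study (Patrick et al., 2020), students were randomized to an early ($A$) or late ($B$) alcohol intervention. Non-responders were randomized again, between $C$ and $D$ after $A$, and between $E$ and $F$ after $B$. The embedded DTRs are $(A,C)$, $(A,D)$, $(B,E)$ and $(B,F)$. Cheung et al. (2015) and Wang et al. (2022) proposed adapting the randomization probabilities of such trials to benefit the participants.

Rosenberger et al. (2001) gave this aim a criterion for two arms: minimize expected failures at fixed power. They represented power by the variance of the Wald statistic and obtained the allocation ratio $\sqrt{p_1/p_2}$. Tymofyeyev et al. (2007) treated several arms, and Ghosh et al. (2024) carried the criterion to SMARTs by backward recursion. Ghosh et al. also asked how the burn-in period should be chosen optimally. Procedures that track a target ratio are highly developed (Hu and Zhang, 2004; Hu et al., 2009; Yagouti et al., 2026; Zhang, 2026).

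The benefit remains disputed (Korn and Freidlin, 2011; Robertson et al., 2023), and a short calculation shows why. Write $q_i=1-p_i$, let $z_\alpha$ be the upper normal quantile, and put $\mu=z_\alpha+z_\beta$. At nominal level $\alpha$ and power $1-\beta$, the square-root ratio saves
$$
\mu^2\,\frac{(q_1+q_2)(p_1q_1+p_2q_2)-(q_1\sqrt{p_1}+q_2\sqrt{p_2})^2}{(p_1-p_2)^2}=\frac{\mu^2q_1q_2}{(\sqrt{p_1}+\sqrt{p_2})^2}
$$
failures over equal allocation. For $p_i$ near $1/2$, $\alpha=0.025$ and $\beta=0.2$, this is about one failure, however large the trial. Moreover, the variance need not reflect the true power (Azriel et al., 2012), and adaptation can inflate the level (Pin et al., 2025).

In this work we keep the true level and power as constraints and allow every design and every test. The attainable saving is then unbounded, and we find it with its sharp constant. It comes from the order in which regimes are given, which an allocation ratio does not describe.

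The closest earlier work is computational. Hardwick and Stout found by dynamic programming that small concessions in one objective buy nearly optimal performance in the other. Baas et al. (2024) computed two-arm designs under prior-averaged error constraints for a specified test. Our construction uses stochastic curtailment (Lan et al., 1982) and the idea of giving the remaining patients the apparent winner (Anscombe, 1963). Imbens et al. (2025) showed that complete randomization with three or more arms is inadmissible for best-arm identification in a large-deviation sense. Part of Theorem 3 is a counterpart for local power. To our knowledge, the lower bounds below and the matching rates and constants are new.

Section 2 sets up the framework, and Section 3 states the criterion and the main results. Section 4 describes the optimal design. Section 5 treats several comparisons, Section 6 specializes to M-Bridge, and Section 7 discusses limitations. Proofs are in the Appendix.

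## 2 General Framework

We represent a SMART by a finite rooted tree. At a *decision node*, one of at least two treatment options is chosen. At a *chance node*, a response is observed. Each path ends with a chance node giving the outcome $Y$, where $Y=1$ is a success. The path to this last node is a *treatment sequence* $\ell$, with success probability $p_\ell$. The complete path is the patient's *record* $\omega$.

The unknown parameter $\theta$ lists the free probabilities at all chance nodes and ranges over the set $\Theta$ of all their possible values. A DTR $d$ selects an option at every decision node. Let $r_d(\cdot)$ indicate that a path is consistent with $d$. Under $d$, the record has law $r_d(\omega)f_\theta(\omega)$, where $f_\theta$ is the product of the chance probabilities on the path. Write $V_d(\theta)$ for the success probability of $d$. For a vector $v=(v_d)$, put $R(v)=\max_d v_d-\min_d v_d$.

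A *trial* consists of a non-random sample size $n$, a rule assigning a DTR $d_t$ to patient $t$, and a test $\varphi\in\{0,1\}$. The rule may use all earlier records and independent random numbers. The test may use all records and those random numbers. As in Ghosh et al. (2024), a record is complete before the next patient enters. Stagewise randomization is included, since a patient's coins can be tossed at entry.

We test $H_0:\psi(\theta)=0$, where $\psi=\sum_dc_dV_d$ and $\sum_dc_d=0$. Fix an interior planning value $\theta_0$ with $\psi(\theta_0)=0$. All gradients are taken at $\theta_0$. We assume that every option matters:

**(R)** Every option lies on a treatment sequence $\ell$ with $\partial\psi/\partial p_\ell\ne0$.

This holds for the first-stage and second-stage main effects in M-Bridge. It also holds for the difference of any two DTRs, in the subtree of options they use. We say that *equipoise* holds if $R(V(\theta_0))=0$. With two arms, equipoise is automatic.

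Let $g=\nabla\log f_\theta$ be the score at $\theta_0$, and $J_d$ the Fisher information under $d$. An *allocation* $w$ is a distribution on DTRs. Put
$$
J(w)=\sum_dw_dJ_d,\qquad \sigma^2(w)=\sup_h\frac{(\nabla\psi^\top h)^2}{h^\top J(w)h}.
$$
By Lemma 1 in the Appendix, $\sigma^2(w)$ has a minimizer $w^*$ with full support. Write $\sigma=\sigma(w^*)$, $J^*=J(w^*)$ and $b=J^{*-1}\nabla\psi/\sigma$. For any $w$ with full support, define
$$
\xi_w(\omega)=\nabla\psi^\top J(w)^{-1}g(\omega)/\sigma(w),\qquad \xi=\xi_{w^*}=b^\top g .
$$

## 3 Optimal Allocation Criteria

Fix $\alpha,\beta\in(0,1/2)$ and a constant $M>|b|/\sigma$. Let $\delta\downarrow0$ be the effect to be detected, and let $n_0=(\mu\sigma/\delta)^2$ be the usual sample size. A trial is *valid* if

* $P_\theta(\varphi=1)\le\alpha$ for every $\theta\in\Theta$ with $\psi(\theta)=0$, and
* $P_\theta(\varphi=1)\ge1-\beta$ on $\mathcal A_\delta=\{\theta:\psi(\theta)=\delta,\ |\theta-\theta_0|\le M\delta\}$.

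These are exact, finite-sample requirements.

Let $F$ be the expected number of failures when $\theta=\theta_0+\delta H$ and $H$ has a given compactly supported distribution $\Pi$. A point mass gives the failures at one planned alternative. A general $\Pi$ allows the best regime to be unknown. Let $\bar q$ be the corresponding failure rate per patient under $w^*$.

A family of trials indexed by $\delta$ is a *ratio design* if, under $\theta_0$, the proportion of patients on each treatment sequence is within $o_P(1/\log n)$ of a non-random number. This covers complete and blocked randomization. It also covers the targeting procedures of Section 1 whenever their usual root-$n$ limit theory holds.

### 3.1 The Minimum Number of Failures

Under equipoise, put $\rho=\delta$ and $v_d(h)=\nabla V_d^\top h$. Otherwise, put $\rho=1$ and $v_d(h)=V_d(\theta_0)$. Let $X\mid H\sim N\big(H,(\mu\sigma)^{-2}J^{*-1}\big)$, and define
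$$
K=E\Big[(\mu\nabla\psi^\top X-z_\alpha)^2\;R\big(E[v(H)\mid X]\big)\Big].
$$
If $\Pi$ is a point mass at $h$ with $\nabla\psi^\top h=1$, then
$$
K=(1+z_\beta^2)\,R(v(h))>0 .
$$

**Theorem 1 (failures at fixed power).** *Assume (R) and equipoise. There is a number $n^*=n_0+O(\sqrt{n_0})$, depending on $\delta$, such that*
$$
\inf_{\text{valid trials}}F=n^*\bar q-\{K+o(1)\}\frac{n_0\delta}{\log n_0}.
$$
*Every valid ratio design has $F\ge n^*\bar q-o(n_0\delta/\log n_0)$. Complete randomization with $w^*$ attains this last bound.*

The infimum is over all sample sizes, designs and tests. Since $n_0\delta=\mu\sigma\sqrt{n_0}$, the saving has order $\sqrt{n_0}/\log n_0$ whenever $K>0$.

**Theorem 2 (the price in power).** *Assume (R). Let $n=\lceil n_0\rceil$, and let $\eta\to0$ with $\eta\ge n^{-1/2}\log n$. Among trials of $n$ patients with level $\alpha$ and power at least $1-\beta-\eta$ on $\mathcal A_\delta$,*
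$$
\inf F=n\bar q-\{K+o(1)\}\frac{n\rho}{2\log(1/\eta)} .
$$

Consider two arms at a planned alternative. Moving a small fraction $u$ of the patients to the better arm by a fixed allocation costs power of order $u^2$. In the range of Theorem 2, an optimal design moves the same expected fraction at a cost of
$$
\exp\{-(1+z_\beta^2+o(1))/(2u)\}.
$$

### 3.2 A Bound on the Final Allocation

Let $\mathcal V$ be the span of the vectors $(r_d(\ell))_d$. It contains the vector of expectations, under the different DTRs, of any function of the record. In particular it contains the constants and every $V(\theta)$. For $v\in\mathcal V$, put $\bar v=\sum_dw_d^*v_d$ and
$$
U(v)=\frac1n\sum_{t\le n}(v_{d_t}-\bar v),\qquad
\|U\|=\max_{v\in\mathcal V,\ R(v)\le1}U(v),\qquad
D=\frac1{\sqrt n}\sum_{t\le n}\xi(\omega_t)-z_\alpha .
$$
Thus $\|U\|$ measures the final departure from the efficient allocation, and $D$ is the distance of the score statistic from its critical value. Write $\Lambda=\log(1/\eta)$.

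**Proposition 1.** *Assume (R). Let $n=n_0+O(\sqrt{n_0})$ and $n^{-1/2}\log n\le\eta\to0$. For every $\varepsilon>0$ there is $c>0$ such that, for small $\delta$, every trial with level $\alpha$ and power at least $1-\beta-\eta$ on $\mathcal A_\delta$ satisfies*
$$
P_{\theta_0}\Big\{\|U\|>\eta^c+(1+\varepsilon)\frac{D^2}{2\Lambda}\Big\}\le\eta^c .
$$

The reason is that any benefit $U(v)$ is also the coefficient with which some nuisance parameter enters the likelihood ratio. A nearly optimal test must agree with the likelihood ratio tests at two nuisance values. The score must therefore rarely end between their critical values. Once a design has committed itself to a benefit, it cannot prevent this event, and a Gaussian tail bound limits how early it can commit.

## 4 Adaptive Allocation Process

We first define a *reference trial* for an allocation $w$ with full support and a nominal level $\alpha'\in[\alpha/2,\alpha]$. Draw a list of $n$ DTRs independently from $w$, and an independent $G\sim N(0,1)$. Let $\hat\sigma^2$ and $\hat\kappa$ be the averages of $\xi_w^2$ and $\xi_w^3$ over the first $\lceil n/2\rceil$ patients. With $z=z_{\alpha'}$, put
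$$
T=\sqrt n\,\hat\sigma\Big\{z-\frac{(2z^2+1)\hat\kappa}{6\sqrt n\,\hat\sigma^3}+n^{-1/3}G\Big\},
$$
except that $T=\infty$ if $\hat\sigma^2<1/2$. Reject if $\sum_t\xi_w(\omega_t)>T$. The middle term corrects for skewness, and the last term removes lattice effects.

The *deferred design* modifies the reference trial with $w=w^*$. Fix $\varepsilon>0$ and a burn-in length $n_B$ such that $n-n_B=o(n)$ and $(n-n_B)\Lambda/n\to\infty$.

1. **Burn-in.** Treat the first $n_B$ patients according to the list. Let $d^+$ and $d^-$ have the largest and smallest posterior mean of $V_d$ under $\Pi$. Put $D_B=n^{-1/2}\sum_{t\le n_B}\xi(\omega_t)-z_\alpha$.

2. **Defer.** Move
$$
m=\Big\lfloor\frac{n\min(D_B^2,1/\varepsilon)}{2(1+3\varepsilon)^2\Lambda}\Big\rfloor
$$
of the remaining entries equal to $d^-$ to the end of the list. If $m<\sqrt n$, or if there are too few such entries, complete the reference trial unchanged.

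3. **Cancel or complete.** Continue until only the deferred entries remain. Let $\bar\xi$ and $\hat s$ be the mean and standard deviation of $\xi$ among first-half patients on $d^-$. Let $\hat\Sigma$ be the observed sum of $\xi$ plus $m\bar\xi$. If
$$
|\hat\Sigma-T|>(\hat s+2\varepsilon)\sqrt{2m\Lambda},
$$
give $d^+$ to the last $m$ patients and reject when $\hat\Sigma>T$. Otherwise complete the reference trial.

With $\alpha'$ slightly below $\alpha$ and $\varepsilon\downarrow0$ slowly, this design attains the bounds of Theorems 1 and 2. For Theorem 1, take $\eta=n^{-1/2}\log n$ and add $o(\sqrt n/\log n)$ patients to $n^*$.

This answers the burn-in question for the present criterion.

**Corollary 1.** *In Theorem 1, a burn-in of $n_B$ patients randomized by $w^*$ is compatible with the full saving if $(n-n_B)\log n/n\to\infty$. It leaves only $o(n_0\delta/\log n_0)$ if $(n-n_B)\log n/n\to0$.*

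## 5 Hypothesis Testing for Several Regimes

Consider finitely many contrasts $\psi_j$ that vanish at $\theta_0$. Assume that their gradients are nonzero and that none is a positive multiple of another. Assume also that each option matters, in the sense of (R), for at least one contrast. Both $\psi$ and $-\psi$ may appear, so two-sided comparisons are included.

A trial is now valid if each contrast has a test of level $\alpha$ with power $1-\beta$ on its own set $\mathcal A_\delta$. Here $M$ is large enough that these sets are nonempty. Define
$$
q(w)=\sum_dw_d\{1-V_d(\theta_0)\},\qquad \mathcal C=\min_w\ q(w)\max_j\sigma_j^2(w).
$$
Let $w^\circ$ be a minimizer with full support.

**Theorem 3.** *Every valid ratio design has $\liminf\delta^2F\ge\mu^2\mathcal C$, and this bound is attained. Suppose that equipoise fails, or that $w^\circ$ minimizes none of the functions $\sigma_j^2$. Then there are valid trials with $\limsup\delta^2F<\mu^2\mathcal C$.*

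## 6 Application to the M-Bridge Design

Number the four DTRs as listed in Section 1, and take the first-stage effect $\psi=(V_1+V_2-V_3-V_4)/2$. Suppose that all four have success probability $p$ at $\theta_0$. Then $w^*$ is 1:1 at every randomization, and $\sigma^2=4p(1-p)$.

For $\alpha=0.025$ and $\beta=0.2$, Theorem 1 gives a saving at a planned alternative that is asymptotic to
$$
1.71\,R\,n_0\delta/\log n_0 .
$$
Here $R=1$ if only the first-stage treatment matters, and $R=2$ if the whole effect comes from one DTR. If $p_{AC}\ne p_{AD}$ at $\theta_0$, equipoise fails and Theorem 3 gives a saving proportional to $n$.

The saving is also proportional to $n$ if, under equipoise, all pairs of DTRs are compared. Indeed, $w^\circ$ uses every option, while the variance for any given pair is reduced by dropping an option that neither member uses.

## 7 Discussion

Allocation ratios do not minimize failures at fixed power in any of the settings above. For one contrast under equipoise, the minimum is determined up to a term negligible against the gain from adaptation. Two interim looks suffice to reach it.

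The results have several limitations.

* They are asymptotic, and logarithmic rates converge slowly. We report no simulations, and the constants should not be read as finite-sample predictions.
* The deferred design is tuned to $\theta_0$ and $\Pi$, although its level holds on the whole null hypothesis. The lower bounds apply to all designs.
* Reordering patients presupposes immediate outcomes and no time trend.
* The sample size is fixed in advance. Early stopping changes the number of patients whose failures are counted, and is a different problem (Jennison and Turnbull, 2000).
* Theorems 1 and 2 concern one-sided power. Theorem 3 proves a linear gain but does not identify its best constant.

## References

Anscombe, F. J. (1963). Sequential medical trials. *JASA* 58, 365–383.

Azriel, D., Mandel, M. and Rinott, Y. (2012). Optimal allocation to maximize the power of two-sample tests for binary response. *Biometrika* 99, 101–113.

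Baas, S., Braaksma, A. and Boucherie, R. J. (2024). Constrained Markov decision processes for response-adaptive procedures in clinical trials with binary outcomes. arXiv:2401.15694.

Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On efficiency of first and second order. *Int. Statist. Rev.* 49, 169–175.

Cheung, Y. K., Chakraborty, B. and Davidson, K. W. (2015). Sequential multiple assignment randomized trial (SMART) with adaptive randomization for quality improvement in depression treatment program. *Biometrics* 71, 450–459.

Ghosh, R., Chakraborty, B., Nahum-Shani, I., Patrick, M. E. and Ghosh, P. (2024). Optimal adaptive SMART designs with binary outcomes. arXiv:2401.03326.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hardwick, J. and Stout, Q. F. (n.d.). Response adaptive designs for balancing complex objectives. Manuscript, University of Michigan.

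Hu, F. and Zhang, L.-X. (2004). Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. *Ann. Statist.* 32, 268–301.

Hu, F., Zhang, L.-X. and He, X. (2009). Efficient randomized-adaptive designs. *Ann. Statist.* 37, 2543–2560.

Imbens, G., Qin, C. and Wager, S. (2025). Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329.

Jennison, C. and Turnbull, B. W. (2000). *Group Sequential Methods with Applications to Clinical Trials*. Chapman & Hall.

Korn, E. L. and Freidlin, B. (2011). Outcome-adaptive randomization: is it useful? *J. Clin. Oncol.* 29, 771–776.

Lan, K. K. G., Simon, R. and Halperin, M. (1982). Stochastically curtailed tests in long-term clinical trials. *Sequential Analysis* 1, 207–219.

Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. *Biometrics* 55, 1286–1290.

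Murphy, S. A. (2005). An experimental design for the development of adaptive treatment strategies. *Statist. Med.* 24, 1455–1481.

Patrick, M. E. et al. (2020). A sequential multiple assignment randomized trial (SMART) protocol for empirically developing an adaptive preventive intervention for college student drinking reduction. *Contemp. Clin. Trials* 96, 106089.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Pin, L., Villar, S. S. and Rosenberger, W. F. (2025). Revisiting optimal allocations for binary responses: insights from considering type-I error rate control. arXiv:2502.06381.

Robertson, D. S., Lee, K. M., López-Kolkovska, B. C. and Villar, S. S. (2023). Response-adaptive randomization in clinical trials: from myths to practical considerations. *Statist. Sci.* 38, 185–208.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89, 846–866.

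Rosenberger, W. F., Stallard, N., Ivanova, A., Harper, C. N. and Ricks, M. L. (2001). Optimal adaptive designs for binary response trials. *Biometrics* 57, 909–913.

Tymofyeyev, Y., Rosenberger, W. F. and Hu, F. (2007). Implementing optimal allocation in sequential binary response experiments. *JASA* 102, 224–234.

Wang, J., Wu, L. and Wahed, A. S. (2022). Adaptive randomization in a two-stage sequential multiple assignment randomized trial. *Biostatistics* 23, 1182–1199.

Yagouti, R., Degenne, R. and Kaufmann, E. (2026). On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777.

Zhang, L.-X. (2026). Efficient doubly adaptive biased coin designs for multiple treatments. arXiv:2607.17176.

## Appendix: Technical Details

Positive constants $c,C$ may change from line to line. They do not depend on $\delta$ or on the trial. The field $\mathcal F_t$ contains all random numbers and the first $t$ records, so $d_t$ is $\mathcal F_{t-1}$-measurable.

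A parameter is *local* if it is within $O(n^{-1/2})$ of $\theta_0$. "With overwhelming probability" (w.o.p.) means outside an event of probability $O(n^{-a})$ for every $a$.

### A.1 Properties of the Efficient Allocation

**Lemma 1.** *Assume (R).*

*(a) The function $\sigma^2(w)$ has a minimizer with full support. Under the assumptions of Section 5, so does $q(w)\max_j\sigma_j^2(w)$.*

*(b) For every $d$, $b^\top J_db=1$.*

*(c) Every $v\in\mathcal V$ with $\bar v=0$ has the form $v_d=\nu^\top J_db$ with $\nabla\psi^\top\nu=0$.*

*(d) If $w$ has full support, then $\sum_dw_dE_{\theta,d}\,\xi_w=\psi(\theta)/\sigma(w)$ for every $\theta\in\Theta$. This part does not need (R).*

*Proof.* (a) The matrix $J(w)$ is block diagonal. The block of a chance node is its multinomial information times the probability of reaching it. Both criteria are lower semicontinuous, so they attain their minima. They are infinite unless every option has positive probability. If every option does, choose options independently at the decision nodes with the same conditional probabilities. This gives an allocation with full support and the same law of records.

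(b) The derivative of $\sigma^2(w)$ in $w_d$ at $w^*$ is $-\sigma^2b^\top J_db$. At an interior minimum it does not depend on $d$. Also $b^\top J^*b=1$.

(c) Call $\ell$ *weighted* if $\partial\psi/\partial p_\ell\neq0$. For such $\ell$, the $p_\ell$-coordinate of $J_db$ is $r_d(\ell)$ times a nonzero constant. We claim that these vectors span $\mathcal V$.

For an option $e$, let $r_d(e)$ indicate consistency with the path through $e$. If no decision node lies below $e$, then (R) gives $r_d(e)=r_d(\ell)$ for a weighted $\ell$. Otherwise $r_d(e)$ is the sum of $r_d(e')$ over the options $e'$ of any next decision node. By induction, every $r_d(e)$ is in the span. So is the constant $1$, by summing over a first decision node. Each $r_d(\ell)$ equals $1$ or some $r_d(e)$, which proves the claim.

Hence $v_d=\nu^\top J_db$ for some $\nu$, and $0=\bar v=\nu^\top J^*b=\nu^\top\nabla\psi/\sigma$.

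(d) This is the augmented weighting argument of Robins et al. (1994). Under $w$, the variable
$$
Y\sum_dc_dr_d(\omega)\Big/\sum_dw_dr_d(\omega)
$$
has mean $\psi(\theta)$ for every $\theta$. Decompose it, at $\theta_0$, into martingale differences along the path. The differences at decision nodes have mean zero for every $\theta$, because the conditional laws of the options do not involve $\theta$.

The sum of the differences at chance nodes therefore has mean $\psi(\theta)$. Since the law at each chance node is unrestricted, this sum equals $h^\top g$ for some $h$. Differentiating its mean gives $J(w)h=\nabla\psi$. ∎

### A.2 Approximations Valid for Every Design

**Change of measure.** For local $\theta,\theta'$ and $p>1$, the $p$th moment of a one-patient likelihood ratio is $1+O(1/n)$. Hölder's inequality gives, for every event $E$,
$$
P_\theta(E)\le C_p\,P_{\theta'}(E)^{1-1/p}. \tag{A1}
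$$

**Likelihood expansion.** Put $S=n^{-1/2}\sum_tg(\omega_t)$ and $J_n=n^{-1}\sum_tJ_{d_t}$. Apply Azuma's inequality to the scores and the centered Hessians, and expand by Taylor's theorem. Under local parameters, w.o.p., $|S|\le\log n$ and, uniformly for bounded $h$,
$$
\sum_t\log\frac{f_{\theta_0+h/\sqrt n}(\omega_t)}{f_{\theta_0}(\omega_t)}=h^\top S-\tfrac12h^\top J_nh+O(n^{-1/2}\log n). \tag{A2}
$$

**Lemma 2.** *Let $\Delta_t$ be uniformly bounded martingale differences with conditional variances $1+O(n^{-1/2})$. Let $\tau$ be a stopping time and $\tau\le t'\le n$, with $t'$ fixed. Conditionally on $\mathcal F_\tau$, the sum $n^{-1/2}\sum_{\tau<t\le t'}\Delta_t$ can be coupled with an $N(0,(t'-\tau)/n)$ variable so that they differ by at most $n^{-1/5}$ w.o.p.*

*Proof.* The Skorokhod embedding (Hall and Heyde, 1980, Theorem A.1) represents a martingale as Brownian motion at increasing random times. Each time increment has conditional mean equal to the conditional variance of the martingale difference. Its conditional $p$th moment is at most a constant times the conditional $2p$th moment of that difference.

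Here these moments are $O(n^{-p})$. By Burkholder's inequality, the final time is within $n^{-0.45}$ of $(t'-\tau)/n$ w.o.p. Over such an interval, Brownian motion moves by at most $n^{-1/5}$ w.o.p. ∎

### A.3 Derivation of a First Bound on Power

In Sections A.3–A.5, $n=n_0+O(\sqrt{n_0})$.

For $\theta\in\mathcal A_\delta$, let $\theta'=\theta-\{\delta/\sigma+O(\delta^2)\}b$ be the nearby null point in direction $-b$. Write $P'$ and $E'$ for its law and expectation. Then
$$
\theta'=\theta_0+\nu/\sqrt n+O(1/n),\qquad \nabla\psi^\top\nu=0 .
$$
Because $M>|b|/\sigma$, every sufficiently small such $\nu$ arises from some $\theta\in\mathcal A_\delta$.

Let $L_t$ be the likelihood ratio of $\theta$ to $\theta'$ after $t$ patients. Put $k=\exp(\mu z_\alpha-\mu^2/2)$ and $y_t=\log(L_t/k)$. By (A2) and Lemma 1(b), w.o.p.,
$$
y_n=\mu\{D-U(v)\}+O(n^{-1/2}\log n),\qquad v_d=\nu^\top J_db. \tag{A3}
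$$
Every test satisfies the Neyman–Pearson identity
$$
P_\theta(\varphi=1)-kP'(\varphi=1)=E'(L_n-k)^+-E'\big[|L_n-k|;\ \varphi\ne1\{L_n>k\}\big]. \tag{A4}
$$
Its use for second-order comparisons follows Bickel et al. (1981).

We estimate $E'(L_n-k)^+$ by Lindeberg's replacement method. For a Brownian motion $W$, define
$$
B(r,x)=E\big(xe^{\mu W_r-\mu^2r/2}-k\big)^+,\qquad \Gamma_j=x^j\partial_x^jB .
$$
Then $B(r,x)\ge(x-k)^+$ and $k\alpha+B(1,1)=1-\beta$. With $y=\log(x/k)$ and $\phi$ the normal density,
$$
\partial_rB=\frac{\mu^2}2\Gamma_2,\qquad \Gamma_2=\frac{k}{\mu\sqrt r}\,\phi\Big(\frac{y-\mu^2r/2}{\mu\sqrt r}\Big).
$$
Hence, for $0<r\le2$ and $j=2,3,4$,
$$
|\Gamma_j|\le Cr^{-(j-1)/2}e^{-cy^2/r},\qquad |\partial_r^2B|+|\partial_y\Gamma_2|+|\partial_y\Gamma_3|\le Cr^{-3/2}. \tag{A5}
$$

The variable $\zeta=f_\theta(\omega)/f_{\theta'}(\omega)-1$ is $O(n^{-1/2})$ and has mean zero under $\theta'$ and every DTR. By Lemma 1(b),
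$$
E'_d\zeta^2=\mu^2/n_0+2a^{(2)}_dn_0^{-3/2},\qquad E'_d\zeta^3=6a_d^{(3)}n_0^{-3/2},
$$
where $a^{(2)},a^{(3)}\in\mathcal V$ are bounded and do not depend on $n$.

Put $r_t=n^{-2/3}+(n-t)/n_0$. Expand $B(r_t,L_t)-B(r_{t-1},L_{t-1})$ about $(r_t,L_{t-1})$. The time derivative cancels the leading variance term, and the remainder is $O(n^{-2}r_t^{-3/2})$. Summing over $t$ gives
$$
E'B(r_n,L_n)=B(n/n_0,1)+n_0^{-3/2}\sum_{j=2,3}\sum_{t\le n}E'\big[a^{(j)}_{d_t}\Gamma_j(r_t,L_{t-1})\big]+O(n^{-2/3}). \tag{A6}
$$
Since $|\Gamma_j|\le C/r_t$ for $j=2,3$, every design satisfies
$$
k\alpha+E'(L_n-k)^+\le1-\beta+O(n^{-1/2}\log n). \tag{A7}
$$

### A.4 Proof of Proposition 1

The set $\{v\in\mathcal V:\bar v=0,\ R(v)\le1\}$ is a polytope. It therefore suffices to bound $U(v)$ for one fixed $v$ in it. Take $\nu$ from Lemma 1(c), and a fixed $a>0$ so small that $a\nu$ arises in Section A.3. Let $\varepsilon$ be small, and put $u=\eta^{\varepsilon/8}$.

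**Step 1: an event that must be rare.** By (A4) and (A7), for every $\theta\in\mathcal A_\delta$,
$$
E'\big[|L_n-k|;\ \varphi\neq1\{L_n>k\}\big]\le C\eta .
$$
Apply this at the nuisance values $0$ and $a\nu$, and consider
$$
E=\{u\le D\le aU(v)-u\}.
$$
By (A3), w.o.p. on $E$, the first likelihood ratio is at least $k+cu$ and the second is at most $k-cu$. The test must disagree with one of them. Each such disagreement has probability at most $C\eta/u$ under its own null. By (A1),
$$
P_{\theta_0}(E)\le C(\eta/u)^{1-\varepsilon/4}. \tag{A8}
$$

**Step 2: the time of commitment.** Define
$$
Q_t=\frac1n\Big\{\sum_{i\le t}v_{d_i}+(n-t)\min_dv_d\Big\}.
$$
Its increments lie in $[0,1/n]$, and $Q_0\le0$, $Q_n=U(v)$. Let $\tau$ be the first time that $Q_t\ge6u/a$. If there is no such time, then $U(v)<6u/a$ and we are done. Otherwise, with $s=(n-\tau)/n$,
$$
6u/a\le U(v)\le6u/a+1/n+s. \tag{A9}
$$
In this case $u\le D\le5u$ implies $E$, whatever the design does after $\tau$.

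**Step 3: commitment cannot be early.** Let $D_t=n^{-1/2}\sum_{i\le t}\xi(\omega_i)-z_\alpha$. By Lemma 1(b), its conditional variance per step under $\theta_0$ is $1/n$ for every DTR. Consider
$$
E_1=\big\{\tau<n,\ (|D_\tau|+4u)^2\le2(1-\varepsilon)\Lambda s\big\}.
$$
On $E_1$, the $N(D_\tau,s)$ density is at least $\eta^{1-\varepsilon}/\sqrt{2\pi}$ throughout $[2u,4u]$. Since $u\ge n^{-1/16}$, Lemma 2 gives
$$
P_{\theta_0}(E\mid\mathcal F_\tau)\ge u\eta^{1-\varepsilon}/2\quad\text{on }E_1 .
$$
Comparison with (A8) yields $P_{\theta_0}(E_1)\le C\eta^{3\varepsilon/4}u^{-2}=C\eta^{\varepsilon/2}$.

By Azuma's inequality, $|D-D_\tau|\le\varepsilon\sqrt{\Lambda s}$ except with probability $2\eta^{c\varepsilon^2}$. Outside these two exceptional events,
$$
\big\{\sqrt{2(1-\varepsilon)}-\varepsilon\big\}\sqrt{\Lambda s}\le|D|+4u .
$$
Insert this in (A9), use $(|D|+4u)^2\le(1+\varepsilon)D^2+Cu^2$, and rename $\varepsilon$. ∎

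### A.5 Consequences for Failures and Sample Size

**Lemma 3.** *Under the assumptions of Proposition 1, $n\bar q-F\le\{K+o(1)\}\,n\rho/(2\Lambda)$.*

*Proof.* Take expectations over both $\Pi$ and the data, and let $\hat V=E[V(\theta)\mid\mathcal F_n]$. Then
$$
n\bar q-F=nE\,U(V(\theta))=nE\,U(\hat V)\le nE\big[\|U\|R(\hat V)\big].
$$
We have $\|U\|\le1$ and $R(\hat V)\le C\rho$. By Proposition 1 and (A1), the right side is at most
$$
n\rho\Big\{C\eta^{c/2}+\frac{1+\varepsilon}{2\Lambda}E\big[D^2R(\hat V)/\rho\big]\Big\}.
$$

Proposition 1 also gives $\|U\|\to0$ in probability. The entries of $(J_d)$ belong to $\mathcal V$, so $J_n\to J^*$. The martingale central limit theorem then gives $S\Rightarrow N(0,J^*)$ under $\theta_0$.

By (A2), the likelihood converges, uniformly on the support of $\Pi$, to that of $X$. Bayes' formula and Le Cam's third lemma give
$$
\big(D,\ R(\hat V)/\rho\big)\Rightarrow\big(\mu\nabla\psi^\top X-z_\alpha,\ R(E[v(H)\mid X])\big).
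$$
Azuma's inequality makes $D^2$ uniformly integrable, so the expectation tends to $K$. Let $\varepsilon\downarrow0$. ∎

The error in (A7) corresponds to $\sqrt n\log n$ patients, which is too coarse for Theorem 1. We now use Proposition 1 to show that the term of order $n^{-1/2}$ is the same for all relevant designs. Define the bounded quantities
$$
A(\theta)=\sum_{j=2,3}\bar a^{(j)}\Gamma_j(1,1),\qquad \dot B=\partial_rB(1,1)>0,
$$
and put
$$
n^*=n_0-\frac{\sqrt{n_0}}{\dot B}\inf_{\theta\in\mathcal A_\delta}A(\theta).
$$

**Lemma 4.** *Suppose that $P_{\theta_0}\{\|U\|>n^{-c_0}+2D^2/\log n\}\le n^{-c_0}$ for some $c_0>0$. Then there is $\kappa=\kappa(c_0)\in(0,1/10)$ such that*
$$
\inf_{\theta\in\mathcal A_\delta}\{k\alpha+E'B(r_n,L_n)\}=1-\beta+\dot B\,\frac{n-n^*}{n_0}+O(n^{-1/2-\kappa}).
$$

*Proof.* By (A6), it suffices to show, uniformly in $\theta$ and for $j=2,3$, that
$$
n_0^{-1}\sum_{t\le n}E'\big[a^{(j)}_{d_t}\Gamma_j(r_t,L_{t-1})\big]=\bar a^{(j)}\Gamma_j(1,1)+O(n^{-\kappa}). \tag{A10}
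$$
Put $\gamma=\min(c_0/4,1/10)$, $t^*=n-\lceil n^{1-\gamma}\rceil$ and $s=r_{t^*}\asymp n^{-\gamma}$. Lemma 2 applies to the centered increments of $\log L_t$. For $t\ge n/2$ it gives
$$
P'(|y_t|\le x)\le C(x+n^{-1/5}). \tag{A11}
$$

*Late terms.* By (A5) and (A11), for $t>t^*$,
$$
E'|\Gamma_j(r_t,L_{t-1})|\le Cr_t^{-1}(\sqrt{r_t}+n^{-1/5}).
$$
These terms contribute $O(\sqrt s+n^{-1/5}\log n)$ to (A10).

*Early terms.* For $r\ge s$,
$$
\Gamma_j(r,x)=E\,\Gamma_j\big(s,\ xe^{\mu W_{r-s}-\mu^2(r-s)/2}\big).
$$
Lemma 2 and the Lipschitz bound in (A5) therefore give, for $t\le t^*$,
$$
\Gamma_j(r_t,L_{t-1})=E'[\Gamma_j(s,L_{t^*})\mid\mathcal F_{t-1}]+O(n^{-1/5}s^{-3/2}).
$$
The error is $O(n^{-1/20})$. The case $t=1$ shows that $E'\Gamma_j(s,L_{t^*})=\Gamma_j(1,1)+O(n^{-1/20})$. Since $d_t$ is predictable, the early terms sum to
$$
E'\Big[\Gamma_j(s,L_{t^*})\big\{\bar a^{(j)}+O(\|U\|+s)\big\}\Big]+O(n^{-1/20}).
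$$
It remains to bound $E'\big[|\Gamma_j(s,L_{t^*})|(\|U\|+s)\big]$.

By (A5), only the event $|y_{t^*}|\le\sqrt s\log n$ contributes more than $O(n^{-2})$. By (A11), this event has probability $O(\sqrt s\log n)$. On it, w.o.p., $|y_n|\le2\sqrt s\log n$ and $|D|\le(\log n)^{3/4}$.

By (A1), the assumed bound on $\|U\|$ fails with $P'$-probability $O(n^{-c_0/2})$. When it holds, (A3) gives
$$
|D|\le C\big\{\sqrt s\log n+n^{-c_0}+|D|(\log n)^{-1/4}\big\}.
$$
Thus $|D|\le C\sqrt s\log n$, and hence $\|U\|\le Cs\log n$. Using $|\Gamma_j|\le C/s$, the remaining expectation is at most
$$
C\big(\sqrt s\log^2n+s^{-1}n^{-c_0/2}\big).
$$
This proves (A10). ∎

### A.6 Level and Power of the Reference Trial

**Lemma 5.** *The reference trial has rejection probability at most $\alpha'+Cn^{-2/3}$ at every null parameter. If $w=w^*$ and $n=n_0+O(\sqrt{n_0})$, its minimum power on $\mathcal A_\delta$ is, for some $\kappa>0$,*
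$$
1-\beta+\dot B\,\frac{n-n^*}{n_0}+O(n^{-1/2-\kappa}+\alpha-\alpha').
$$

*Proof.* **Level.** Under the null, the variables $\xi_t=\xi_w(\omega_t)$ are independent, identically distributed and bounded. They have mean zero by Lemma 1(d).

If $E\xi_t^2<1/4$, then $T=\infty$ except with exponentially small probability. Otherwise, ignore the restriction $\hat\sigma^2\ge1/2$, which can only lower the rejection probability, and rescale so that $E\xi_t^2=1$.

Write $\kappa_3=E\xi_t^3$ and $n_1=\lceil n/2\rceil$. Linearize $\hat\sigma$ and replace $\hat\kappa/\hat\sigma^3$ by $\kappa_3$. Then, w.o.p., rejection is the event
$$
\frac1{\sqrt n}\sum_{t\le n}\xi_t-\frac z{2n_1}\sum_{t\le n_1}(\xi_t^2-1)-n^{-1/3}G
>z-\frac{(2z^2+1)\kappa_3}{6\sqrt n}+O(n^{-2/3}).
$$
Apart from the term in $G$, the left side is a sum of independent centered terms of size $O(n^{-1/2})$. This sum has variance $1-z\kappa_3/\sqrt n+O(1/n)$ and third cumulant $\kappa_3/\sqrt n+O(1/n)$.

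After standardization, its characteristic function differs from
$$
e^{-u^2/2}\{1+\kappa_3(iu)^3/(6\sqrt n)\}
$$
by at most $Cn^{-1}|u|^3e^{-cu^2}$ for $|u|\le c\sqrt n$ (see Petrov, 1975, Chapter VI). For larger $|u|$, the term in $G$ supplies the factor $\exp(-cn^{-2/3}u^2)$. Fourier inversion shows that the standardized left side has distribution function
$$
\Phi(x)-\frac{\kappa_3(x^2-1)\phi(x)}{6\sqrt n}+O(n^{-2/3}).
$$
The standardized threshold is $z+(z^2-1)\kappa_3/(6\sqrt n)+O(n^{-2/3})$. The two skewness terms cancel, leaving rejection probability $\alpha'+O(n^{-2/3})$.

At local null points the restriction on $\hat\sigma$ is inactive w.o.p. This value is then the actual rejection probability.

**Power.** Here $\|U\|=O(n^{-1/2}\log n)$ w.o.p., so Lemma 4 applies. By (A3), w.o.p., the test agrees with $1\{L_n>k\}$ unless
$$
|y_n|\le x:=C(n^{-1/3}\log n+\alpha-\alpha').
$$
By the Berry–Esseen theorem this event has probability $O(x)$. The last term of (A4) is therefore $O(x^2)$.

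Integrating (A5) in $r$ gives
$$
0\le B(r_n,L_n)-(L_n-k)^+\le Cn^{-1/3}\exp(-cn^{2/3}y_n^2).
$$
The right side has expectation $O(n^{-2/3})$, again by Berry–Esseen. Now combine (A4), the rejection probability at $\theta'$, and Lemma 4. ∎

### A.7 Performance of the Deferred Design

Attach an independent potential record to each entry of the list. This couples the deferred design with the reference trial.

**Agreement of the tests.** Fix any $\theta\in\Theta$. Let $e$ and $s_*$ be the true mean and standard deviation of $\xi$ under $d^-$. Apply Hoeffding's inequality to all DTRs at once. With probability $1-O(\eta^2)$,
$$
|\bar\xi-e|\le C\sqrt{\Lambda/n},\qquad |\hat s-s_*|\le\varepsilon/2 .
$$
Since $m/n\le C/\Lambda\to0$, we then have $m|\bar\xi-e|\le(\varepsilon/2)\sqrt{2m\Lambda}$.

On this event, the tests can disagree only if the sum of the $m$ deferred values differs from $me$ by more than $(s_*+\varepsilon)\sqrt{2m\Lambda}$. Given everything observed, these values are independent draws under $d^-$. Since $m\ge\sqrt n$, Bernstein's inequality bounds the probability by
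$$
2\exp\Big\{-\frac{\Lambda(s_*+\varepsilon)^2}{s_*^2+o(1)}\Big\}.
$$
Hence the tests disagree with probability $O(\eta^{1+c})$, uniformly on $\Theta$, for some $c=c(\varepsilon)>0$.

Choose $\alpha'=\alpha-C(n^{-2/3}+\eta^{1+c})$. By Lemma 5, the deferred design has level $\alpha$. Its minimum power is
$$
1-\beta+\dot B\,\frac{n-n^*}{n_0}+O(n^{-1/2-\kappa}+\eta^{1+c}). \tag{A12}
$$

**Saving.** Reordering does not change the expected number of failures. Therefore
$$
n\bar q-F=E\big[m\,1\{\text{cancel}\}\,\{V_{d^+}(\theta)-V_{d^-}(\theta)\}\big].
$$
Under local parameters, $(\hat\Sigma-T)/\sqrt n=D_B+o_P(1)$. Also $\hat s\to1$ in probability, by Lemma 1(b). The threshold in Step 3, divided by $\sqrt n$, is at most
$$
\frac{1+2\varepsilon+o_P(1)}{1+3\varepsilon}\,|D_B| .
$$
The limit law of $D_B$ is continuous, and the exceptions in Step 2 have probability tending to zero. So cancellation occurs with probability tending to one.

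Both $m\Lambda/n$ and $(V_{d^+}-V_{d^-})/\rho$ are bounded, so we may drop the indicator and condition on the burn-in. The convergence argument of Lemma 3 then gives
$$
\frac{n\bar q-F}{n\rho/(2\Lambda)}\to
\frac{E\big[\min\{(\mu\nabla\psi^\top X-z_\alpha)^2,1/\varepsilon\}\,R(E[v(H)\mid X])\big]}{(1+3\varepsilon)^2}. \tag{A13}
$$
The right side tends to $K$ as $\varepsilon\downarrow0$.

### A.8 Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 2.** Lemma 3 gives the lower bound on $F$. For $n=\lceil n_0\rceil$, the power (A12) is $1-\beta-O(n^{-1/2}+\eta^{1+c})$. This is eventually at least $1-\beta-\eta$, so (A13) gives the upper bound.

**Theorem 1.** Take $\eta=n^{-1/2}\log n$, so that $2\Lambda\sim\log n$.

*Attainment.* For a sufficiently small $\kappa'=\kappa'(\varepsilon)>0$, (A12) shows that the deferred design is valid with
$$
n=\lceil n^*+n_0^{1/2-\kappa'}\rceil .
$$
The extra patients contribute $o(n_0\delta/\log n_0)$ failures. Apply (A13) and let $\varepsilon\downarrow0$. By Lemma 5, the reference trial with this $n$ is also valid. It is a ratio design with $F=n\bar q$.

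*Lower bound.* Under equipoise, every DTR has failure rate $\bar q+O(\delta)$, and $\bar q$ is bounded away from zero. So any trial with $F\le n^*\bar q$ has $n\le n_0+O(\sqrt{n_0})$, and only such trials need be considered.

Proposition 1 with $\varepsilon=1/2$ supplies the hypothesis of Lemma 4 for valid trials, with a fixed exponent $\kappa$. Suppose that a valid trial had
$$
n\le n':=\lfloor n^*-n_0^{1/2-\kappa/2}\rfloor .
$$
Enlarge it to $n'$ patients and ignore the added records. It remains valid. But (A4) and Lemma 4 make its minimum power smaller than $1-\beta$, a contradiction.

Thus $n>n'$, and Lemma 3 gives
$$
F\ge n^*\bar q-\{K+o(1)\}\,n_0\delta/\log n_0 .
$$

*Ratio designs.* The number of patients on a sequence differs by $O_P(\sqrt n)$ from the sum of its conditional probabilities. So for each $v\in\mathcal V$, a ratio design has $U(v)=u_\delta+o_P(1/\log n)$ with $u_\delta$ non-random.

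Under $\theta_0$, $D$ is asymptotically normal. For every $x>0$, the probability of $|D|\le x$ therefore stays away from zero. If $R(v)\le1$, Proposition 1 forces $\limsup|u_\delta|\log n\le2x^2$. As $x$ is arbitrary, $\|U\|\log n\to0$ in probability.

Outside an event of probability $n^{-c}$, we have $\|U\|\log n\le1+2D^2$. With (A1), this gives $E\|U\|=o(1/\log n)$ under $\Pi$. The first display in the proof of Lemma 3 then yields $n\bar q-F=o(n\delta/\log n)$. Together with $n>n'$, this completes the proof.

**Corollary 1.** The deferred design proves the first statement, since it may follow the list beyond a shorter prescribed burn-in. In the second case, the trial is a ratio design. ∎

### A.9 Proof of Theorem 3

**Ratio designs.** Pass to a subsequence on which $\delta^2F$ is bounded and $n\delta^2\to t$. Validity forces $t>0$. Along a further subsequence there is an allocation $w$ such that $J_n\to J(w)$ in probability and $F/n\to q(w)$.

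Take $h$ with $\nabla\psi_j^\top h=1$. Test a point $\theta$ of the $j$th alternative set against the null point $\theta-\delta h+O(\delta^2)$. By (A2), the martingale central limit theorem and the Neyman–Pearson lemma,
$$
t\,h^\top J(w)h\ge\mu^2 .
$$
Hence $t\ge\mu^2\max_j\sigma_j^2(w)$, which gives the lower bound. The reference tests under $w^\circ$ have limiting powers $\Phi(\sqrt t/\sigma_j(w^\circ)-z_{\alpha'})$, so they attain it.

Below, put $t_0=\mu^2\max_j\sigma_j^2(w^\circ)$. We fix a small $s>0$ and then let $\delta\downarrow0$.

**Equipoise fails.** Let $d^+$ and $d^-$ be best and worst at $\theta_0$. Use the reference trial with $w^\circ$. Defer $m=\lfloor sn\rfloor$ entries equal to $d^-$ from the second half of the list. For small $s$, there are enough of them except with exponentially small probability. Cancel if $|\hat\Sigma_j-T_j|>s^{1/4}\sqrt n$ for every $j$.

By Hoeffding's inequality, uniformly on $\Theta$, a predicted sum misses the full sum by more than $s^{1/4}\sqrt n$ with probability at most $Ce^{-c/\sqrt s}+o(1)\le s^2$. Nominal level $\alpha-2s^2$ and $n\delta^2\to t_0(1+Cs^2)$ therefore give a valid trial.

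The full sums are asymptotically normal with variance $n$. So the limiting probability of cancellation is at least $1-O(s^{1/4})$. Consequently
$$
\limsup\delta^2F\le t_0(1+Cs^2)\big[q(w^\circ)-\{1-O(s^{1/4})\}\,sR(V(\theta_0))\big].
$$
For small $s$, this is less than $t_0q(w^\circ)=\mu^2\mathcal C$.

**Equipoise holds and $w^\circ$ minimizes no $\sigma_j^2$.** The function $1/\sigma_j^2$ is concave. We can therefore choose $w^j$ with full support such that $\sigma_j(w^j)<\sigma_j(w^\circ)$. Put $\lambda_{ji}=\sigma_j(w^\circ)/\sigma_j(w^i)$ and $z=z_{\alpha-s^2}$.

Randomize the first $\lfloor(1-s)n\rfloor$ patients by $w^\circ$. Let $Z_j$ be the self-normalized sum of their scores $\xi_{w^\circ}$ for contrast $j$. Set $Z_j=-\infty$ if the mean square of these scores is below $1/2$.

Choose the index $i$ that minimizes $|D_j|$, where $D_j=\sqrt{1-s}\,Z_j-z$. Randomize the remaining patients by $w^i$, and form $Z_j'$ from their scores $\xi_{w^i}$ in the same way. Reject the $j$th hypothesis if
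$$
D_j+\sqrt s\,Z_j'>0 .
$$
This is the inverse normal combination test (Lehmacher and Wassmer, 1999). By Lemma 1(d) and the Berry–Esseen theorem, applied to each cohort, its level is at most $\alpha-s^2+o(1)$.

Let $n\delta^2\to t$ and $\mu_j=\sqrt t/\sigma_j(w^\circ)$. On the $j$th alternative set, the $D$'s are jointly normal in the limit, and the limiting power is
$$
E\,\Phi\big(D_j/\sqrt s+\sqrt s\,\mu_j\lambda_{ji}\big).
$$
With $\lambda_{ji}$ replaced by $1$, this equals $\Phi(\mu_j-z)$. The change in the integrand is at most $C\sqrt s\,e^{-cD_j^2/s}$.

If $i\ne j$, then $|D_i|\le|D_j|$. For any two distinct indices, either the pair of $D$'s has a bounded joint density, or the gradients are opposite and the two $D$'s sum to $-2z\neq0$. So the event $i\neq j$ contributes $O(s^{3/2})$ to the change. Uniformly on the alternative set, the limiting power is therefore
$$
\Phi(\mu_j-z)+s\,\mu_j(\lambda_{jj}-1)\,\phi(\mu_j-z)+o(s).
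$$
Every $\lambda_{jj}$ exceeds $1$. Hence $t=t_0(1-cs)$ gives a valid trial when $c$ and $s$ are small. Under equipoise $q(w)$ is constant, so
$$
\delta^2F\to(1-cs)\mu^2\mathcal C<\mu^2\mathcal C .
$$
This completes the proof. ∎
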